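# Heywood Cases in Structural Nonparametric Regression With a Nonnormal Latent Predictor

Claude

*Autonomous unpublished manuscript*

Structural methods for regression with a mismeasured predictor and an instrumental variable often treat the unobserved predictor as normal while modeling the regression function nonparametrically. We ask what such a method estimates when the errors are normal but the predictor is not. Under flexible priors, including Bayesian P-splines with a growing number of knots, we show that the posterior of the smallest of the three error variances collapses to 0. For Gaussian and binary responses, this holds for every nonconstant regression function if the predictor is bounded on at least one side. For Gaussian responses, it holds for every nonnormal predictor with finite variance if, for example, the regression function is strictly monotone. Suppose further that the predictor is nearly normal, the regression function is continuous, and the prior is fixed in advance. Then it is the residual variance that collapses, and the mean squared error of a posterior draw of the curve is at least about the true residual variance, however small the departure from normality. For a binary response with known measurement parameters, the Bayes estimator converges to a step function whose only values are 0 and 1.

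KEY WORDS: Bang-bang principle; Bayesian methods; Entire functions; Measurement error; Misspecification; Splines.

## 1. INTRODUCTION

### 1.1 Background and Problem Statement

Suppose that a response $Y$ depends on a predictor $X$ through an unknown function $m$, and that in place of $X$ we see an unbiased measurement $W$ and an instrument $S$. Carroll, Ruppert, Crainiceanu, Tosteson, and Karagas (2004), hereafter CRCTK, gave weak conditions under which this model is identified. Extending Berry, Carroll, and Ruppert (2002), they also proposed a structural estimator in which $m$ is a Bayesian P-spline and $X$ is taken to be normal. This estimator was the best in their simulations, and it remained the best when $X$ was uniform or skewed normal.

We ask what the estimator converges to when $X$ is not normal and the number of knots grows. One might expect a moderately biased version of the true curve. Instead we find a Heywood case, the name used in factor analysis for a fit with an error variance equal to 0 (Heywood 1931). Under the conditions of Section 2, the fitted model concludes that $Y$, $W$, or $S$ is an exact function of $X$. For a nearly normal predictor, such as a normal variable truncated far out in its tails, the conclusion concerns $Y$. The fitted curve then oscillates so as to imitate the regression error.

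The explanation has two parts. First, if $X$ is normal, then the regression of any bounded function of $Y$ on a linear combination of $W$ and $S$ is an entire function. If $X$ is not normal, then the density of such a combination generally has complex zeros and the regression has poles, so no choice of $m$ fits exactly. Second, an inexact fit can always be strictly improved by moving variability out of the regression error and into $m$.

Earlier analyses of this misspecification concern parametric regression functions. Schneeweiss and Cheng (2006) studied the bias of structural estimators under small departures from normality, and there the bias vanishes with the departure. Huang, Stefanski, and Davidian (2006) developed diagnostics. Other authors avoid the normality assumption, either by modeling the distribution of $X$ flexibly (Carroll, Roeder, and Wasserman 1999; Sarkar, Mallick, and Carroll 2014) or by correcting the score (Tsiatis and Ma 2004; Jiang, Ma, and Carroll 2018). We know of no previous description of the limit when $m$ is nonparametric and normality is retained.

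Several of our tools are borrowed. Misspecified posteriors concentrate near the best Kullback–Leibler fit under suitable conditions (Berk 1966; Kleijn and van der Vaart 2006). Our optimality condition is of the type introduced for mixtures by Lindsay (1983). The alternative "exact fit or degenerate optimum," obtained from analyticity of a Gaussian kernel, is familiar from bang-bang control of the heat equation (Glashoff and Weck 1976) and from rate-distortion theory (Rose 1994).

For deep latent variable models, Mattei and Frellsen (2018) related flexible decoders to nonparametric mixtures and showed that the Gaussian sample likelihood can be unbounded. Dai and Wipf (2019) showed that the decoder variance can tend to 0. The collapse studied here is a property of the population likelihood, is caused by misspecification, and also occurs for binary data, where the conditional likelihood is bounded.

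### 1.2 Outline

Section 2 contains the model and the four theorems. Section 3 checks their key hypothesis in the examples of CRCTK and exhibits a case where it fails. Section 4 summarizes and lists what remains open. The proofs are in the Appendix.

## 2. MODEL AND MAIN RESULTS

### 2.1 Introduction

The measurement model is

$$W=X+U,\qquad S=\alpha_0+\alpha_1X+\nu, \tag{1}$$

and the response is either Gaussian or binary:

$$Y\mid X\sim \mathrm N\{m(X),\sigma_\epsilon^2\}\qquad\text{or}\qquad Y\mid X\sim \mathrm{Bernoulli}\{m(X)\}. \tag{2}$$

**Assumption 1.** The observations $(Y_i,W_i,S_i)$ are iid from (1) and (2), with $m=m_0$, with $\alpha_1\ne0$ and, in the Gaussian case, with $\sigma_\epsilon=\sigma_0>0$. The errors $U$ and $\nu$ are normal with mean 0 and positive variances, and are independent of each other and of $(X,Y)$. The predictor has distribution $F$, and both $X$ and $m_0(X)$ have finite positive variance.

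The *working model* is the same except that it takes $X\sim \mathrm N(\mu_x,\sigma_x^2)$. Put $\theta=(\mu_x,\sigma_x,\alpha_0,\alpha_1,\sigma_u,\sigma_\nu)$. Its true value $\theta_0$ uses the mean and standard deviation of $F$. For a binary response there is no separate parameter $\sigma_\epsilon$, and we use this symbol for the residual standard deviation of the working model:

$$\sigma_\epsilon^2=\int m(1-m)\,d\mathrm N(\mu_x,\sigma_x^2). \tag{3}$$

We write $\Pi_n$ for the prior and $\Pi_n(\cdot\mid\text{data})$ for the posterior. Unless stated otherwise, $\Pi_n$ may depend on the data, for instance through the knots. Also, $\phi_\tau$ is the $\mathrm N(0,\tau^2)$ density and $\Phi$ is the standard normal distribution function.

**Assumption 2.** The priors confine $\theta$ to a set $\Theta$ containing $\theta_0$. For all $\theta^*\in\Theta$, all positive $\sigma^*,\eta,R$, and all smooth $m^*$, almost surely

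$$n^{-1}\log \Pi_n\Big(|\theta-\theta^*|<\eta,\ |\sigma_\epsilon-\sigma^*|<\eta,\ \sup_{|x|\le R}|m(x)-m^*(x)|<\eta\Big)\to0. \tag{4}$$

In the binary case, $m^*$ takes values in $(0,1)$ and the restriction on $\sigma_\epsilon$ is omitted.

The *P-spline prior* of CRCTK represents $m$, or $\Phi^{-1}(m)$ in the binary case, as

$$\sum_{j=0}^p\beta_jx^j+\sum_{j=1}^{k_n}\beta_{p+j}(x-t_j)_+^p,\qquad p\ge1 .$$

The polynomial coefficients have fixed independent normal priors. The other coefficients are iid $\mathrm N(0,\sigma_\beta^2)$ given $\sigma_\beta^2$, which is inverse gamma. Independently, $(\theta,\sigma_\epsilon)$ has a fixed prior, whose support we take to be $\Theta\times(0,\infty)$ with $\theta_0\in\Theta$.

**Lemma 1.** The P-spline prior satisfies Assumption 2 if $k_n\log n=o(n)$ and if, almost surely, $\max_j|t_j|\le n$ eventually and each open interval eventually contains a knot.

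The conditions on the knots hold for sample quantiles of $W$ at equally spaced levels, provided that $k_n\to\infty$.

### 2.2 Collapse of a Variance

Call a function a *normal average* if it equals $\phi_\tau*g$ for some $\tau>0$ and some bounded $g$. Let $Z$ be standard normal and independent of $(X,Y)$.

**Assumption 3.** For each $s>0$ there is a bounded function $\psi$, possibly complex valued, such that $t\mapsto E\{\psi(Y)\mid X+sZ=t\}$ is not a normal average.

This assumption fails when $F$ is normal. Theorem 2 shows that it holds widely otherwise.

**Theorem 1.** Under Assumptions 1–3, for every $\delta>0$, almost surely

$$\limsup_{n\to\infty}\ n^{-1}\log\Pi_n\{\min(\sigma_\epsilon,\sigma_u,\sigma_\nu)\ge\delta\mid\text{data}\}<0 .$$

Say that $m_0$ *localizes* $X$ if there are Borel sets $B_j$, with $\Pr\{m_0(X)\in B_j\}>0$, such that the distribution of $X$ given $m_0(X)\in B_j$ converges weakly to a point mass. Every strictly monotone function has this property. So does every continuous function with a well-separated maximum or minimum in the support of $F$.

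**Theorem 2.** Under Assumption 1, each of the following implies Assumption 3:

(a) $X$ is bounded above or bounded below.

(b) The response is Gaussian, $F$ is not normal, and $m_0$ localizes $X$.

We note three features of these results.

1. The true curve can be very simple. A linear regression with any nonnormal predictor of finite variance satisfies (b).
2. If the prior bounds $\sigma_u$ and $\sigma_\nu$ away from 0, and in particular if they are known, then Theorem 1 says that $\sigma_\epsilon\to0$.
3. The roughness penalty does not prevent the collapse. A rough curve gains an amount proportional to $n$ in log-likelihood, whereas by (4) it costs only $o(n)$ in log prior probability.

### 2.3 Nearly Normal Predictors

The next result identifies the variance that collapses when $F$ is close to normal, and it shows that the damage to $m$ does not shrink with the misspecification.

Fix $\theta_0$, $\sigma_0$, and a continuous nonconstant $m_0$. Let $F_0$ be the normal distribution with the mean and variance specified by $\theta_0$. Let $G_0$ be the distribution of the regression error $Y-m_0(X)$ when $X\sim F_0$, and let $v_0$ be its variance. For a Gaussian response, $G_0=\mathrm N(0,\sigma_0^2)$.

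**Theorem 3.** Let the priors satisfy Assumption 2 and not depend on the data. For every $\delta>0$ there is $\eta>0$ with the following property. Suppose that $F$ has the mean and variance of $F_0$, that $\mathrm{KL}(F,F_0)<\eta$, and that Assumptions 1 and 3 hold. Then, almost surely, the posterior of $\sigma_\epsilon$ converges to a point mass at 0, and with posterior probability tending to 1,

(a) $|\theta-\theta_0|<\delta$;

(b) the distribution of $m(X)-m_0(X)$ under $X\sim F$ is within Lévy distance $\delta$ of $G_0$;

(c) $\int(m-m_0)^2\,dF>v_0-\delta$.

Thus the measurement parameters look right, while a posterior draw of the curve is as far from $m_0$ as a single noisy observation is. For any $\eta>0$, a normal distribution truncated symmetrically far enough out, and then rescaled, satisfies both the divergence bound and Theorem 2(a).

### 2.4 The Bayes Estimator for a Binary Response

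Theorem 3 concerns posterior draws, whose oscillations might cancel in the posterior mean $\hat m_n$. For a binary response with known $\theta$, they do not.

**Theorem 4.** Let the response be binary, and let Assumptions 1–3 hold with $\Theta=\{\theta_0\}$.

(a) There is a function $m_*$ with values in $\{0,1\}$ and finitely many jumps in each bounded interval, not depending on the prior, such that $\int|\hat m_n-m_*|\,dF_0\to0$ almost surely.

(b) If $m_0$ is bounded away from 0 and 1, then $m_*$ has infinitely many jumps on each half-line.

(c) Suppose that $X$ is bounded, and use the P-spline prior with $k_n\asymp n^a$ equally spaced knots spanning $[-\log n,\log n]$, where $0<a<1$. Then for each bounded interval $I$ there is $c>0$ such that $E\int_I|\hat m_n-m_*|\,dx=O(n^{-c})$.

With normal errors, the minimax rate for estimating $m_0$ over the usual smoothness classes is logarithmic (Fan and Truong 1993). By (c), the structural estimator reaches its wrong limit at a polynomial rate.

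## 3. EXAMPLES

### 3.1 The Simulation Designs of CRCTK

Table 1 of CRCTK has six designs with a nonnormal predictor, and all six satisfy Assumption 3. Theorem 2(a) covers the three uniform designs. For the skewed normal predictor we check that the three regression functions localize $X$.

The first function, $1/(1+e^{4x})$, is strictly monotone. On $(0,2)$ the reciprocals of the other two are

$$\frac{1+2x^2}{\sin(\pi x/2)}+2x^2\qquad\text{and}\qquad\frac{1+4x^2}{\sin(\pi x/2)} .$$

Both are strictly convex, because $x/\sin(\pi x/2)$ has nonnegative Taylor coefficients. Hence each regression function has a unique maximizer $x_*$ in $(0,2)$, and its height $y_*$ lies in $(1/3,1)$.

Take $B_j=(y_*-1/j,\,y_*]$. The part of the event $\{m_0(X)\in B_j\}$ near $x_*$ has probability at least of order $j^{-1/2}$. Outside $(0,2)$, the second function is at most $1/17$. The third reaches the level $y_*$ again only where it equals $\sin(\pi x/2)$, with slope bounded away from 0, and these crossings contribute probability $O(1/j)$. Thus both functions localize $X$.

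This does not contradict the good performance that CRCTK observed with $n=100$ and 25 knots. It shows that the robustness they observed need not persist as the sample and the spline grow.

### 3.2 The Arsenic Study

CRCTK modeled a binary cancer indicator as a function of $X=\log(.005+\text{arsenic concentration})$. This predictor is bounded below by construction. Within the normal-error model, Assumption 3 therefore holds whenever risk depends on exposure at all.

### 3.3 An Exception

Nonnormality alone does not imply Assumption 3. Take $0<c<s$, and let $F$ have density proportional to

$$e^{x^2/(2s^2)}\{\phi_c(x)+\phi_c(x-1)\},$$

which is a mixture of two normals. Let $m_0$ have period 1, and put $g(x)=E\{\psi(Y)\mid X=x\}$. In formula (A.5) below, a factor $1+e^t$ cancels, leaving

$$E\{\psi(Y)\mid X+sZ=s^2t\}=\int g(x)\phi_c(x-c^2t)\,dx .$$

This is a normal average for every $\psi$.

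## 4. SUMMARY

Under Assumptions 1–3, combining a normal model for the latent predictor with a fully flexible regression function forces an error variance to 0. The effect occurs under arbitrarily small departures from normality. Our results therefore support letting the model for $X$ grow along with the model for $m$.

We have not determined the sample size at which the collapse becomes visible, and it may be very large when $F$ is nearly normal. For Gaussian responses, our results describe posterior draws and not the posterior mean. We have also not treated mixture working models for $X$, or the conjecture of CRCTK on consistency when the model is correctly specified.

## APPENDIX: PROOFS AND TECHNICAL DETAILS

Throughout, $E$ denotes expectation under the true distribution, and $C$ and $c$ denote positive constants.

### A.1 Proof of Lemma 1

Let $f^*$ be $m^*$, or $\Phi^{-1}(m^*)$ in the binary case. Replace the integral remainder in Taylor's formula by a Riemann sum. This shows that $f^*$ is within $\eta/3$, on $[-R,R]$, of a spline of degree $p$ with finitely many knots. For large $n$, these knots can be moved to nearby $t_j$ at a further cost of $\eta/3$. We obtain a coefficient vector whose entries are bounded in $n$.

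Changing each entry by at most $n^{-p-2}$ changes the spline by $O(1/n)$ on $[-R,R]$, because $|t_j|\le n$ and $k_n\le n$. Given $\sigma_\beta^2\in[1,2]$, this box of coefficients has probability at least $\exp(-Ck_n\log n)=e^{-o(n)}$. Since $\Phi$ is a contraction and $(\theta,\sigma_\epsilon)$ has a fixed independent prior, (4) follows. ∎

### A.2 The Limiting Log-Likelihood

Standardize the working model by writing $X=\mu_x+\sigma_x\xi$ and $g(\xi)=m(X)$. Then

$$V=(W,S)^T=\mu+b\xi+e,\qquad \xi\sim \mathrm N(0,1),\qquad e\sim \mathrm N(0,D),$$

where $b=\sigma_x(1,\alpha_1)^T$ and $D=\mathrm{diag}(\sigma_u^2,\sigma_\nu^2)$. Put $\Sigma=bb^T+D$. We identify $\theta$ with $(\mu,b,D)$, and let $\bar\Theta$ be the closure of $\Theta$ in $\{b_1\ge0,\ D>0\}$.

To accommodate oscillating curves we use Young measures (Young 1969).

- For a Gaussian response, let $\mathcal Z=[-\infty,\infty]$ and $f_\sigma(y\mid z)=\phi_\sigma(y-z)$, which is 0 at $z=\pm\infty$.
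- For a binary response, let $\mathcal Z=[0,1]$ and $f_\sigma(y\mid z)=z^y(1-z)^{1-y}$, and omit the coordinate $\sigma$ everywhere.

Let $\mathcal Q$ be the set of probability measures on $\mathbb R\times\mathcal Z$ with first marginal $\mathrm N(0,1)$. It is convex, and it is compact and metrizable under weak convergence. A curve $g$ is represented by the distribution $Q_g$ of $(\xi,g(\xi))$. For $\omega=(\theta,\sigma,Q)$ in $\Omega=\bar\Theta\times(0,\infty)\times\mathcal Q$, define

$$p_\omega(y,v)=\int f_\sigma(y\mid z)\,\varphi_D(v-\mu-bx)\,Q(dx,dz),\qquad L(\omega)=E\log p_\omega(Y,V),$$

where $\varphi_D$ is the $\mathrm N(0,D)$ density. When $Q=Q_g$, $p_\omega$ is the density of the working model.

**Lemma A.1.** Let Assumptions 1 and 2 hold.

(i) As a neighborhood $N$ shrinks to $\omega$, $E\sup_{\omega'\in N}\log p_{\omega'}\to L(\omega)$. If $L(\omega)>-\infty$, then also $E\inf_{\omega'\in N}\log p_{\omega'}\to L(\omega)$.

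(ii) Each nonempty open subset of $\Omega$ has prior probability $e^{-o(n)}$, almost surely.

*Proof.* (i) The integrand defining $p_\omega(y,v)$ is jointly continuous in $(\theta,\sigma,x,z)$. It is bounded, locally uniformly in $(\theta,\sigma)$ and uniformly in everything else. Hence $p_\omega(y,v)$ is continuous in $\omega$, and monotone convergence gives the first claim.

Call $\omega$ *regular* if $Q(\mathbb R^2)>0$ in the Gaussian case, or if $0<\int z\,dQ<1$ in the binary case. If $\omega$ is not regular, then $L(\omega)=-\infty$. If it is, then for some $R$ and all $Q'$ near $Q$ we have $Q'\{(-R,R)^2\}\ge c$ in the Gaussian case. In the binary case we have $\int_{|x|<R}z\,dQ'\ge c$ and $\int_{|x|<R}(1-z)\,dQ'\ge c$. In either case,

$$|\log p_{\omega'}(y,v)|\le C(1+y^2+|v|^2)$$

for $\omega'$ near $\omega$. So $L(\omega)$ is finite, and dominated convergence gives the second claim.

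(ii) Given $Q$, cut $\mathbb R$ into finitely many intervals, all short except for two tails of small probability. On each interval use a quantile transformation to define $g$ so that $g(\xi)$ has the conditional distribution that $z$ has under $Q$. Then approximate $g$ in probability by a smooth function with values in the interior of $\mathcal Z$. This shows that the points $(\theta,\sigma,Q_g)$, with $\theta\in\Theta$ and such smooth $g$, are dense in $\Omega$. Every neighborhood of such a point contains a set of the form appearing in (4). ∎

Let $L^*=\sup_\Omega L$. It is finite, because regular points exist and the true density of $(Y,V)$ is bounded. Let $\Omega_\delta$ be the part of $\Omega$ where $\sigma_u$, $\sigma_\nu$, and (in the Gaussian case) $\sigma$ are all at least $\delta$. The next lemma follows the argument of Berk (1966).

**Lemma A.2.** Let Assumptions 1 and 2 hold. If $A\subset\Omega_\delta$ is closed and contains no point with $L=L^*$, then $\limsup n^{-1}\log\Pi_n(A\mid\text{data})<0$ almost surely.

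*Proof.* Let $L_n(\omega)=n^{-1}\sum_i\log p_\omega(Y_i,V_i)$. We have $p_\omega(y,v)\le M_\sigma\varphi_\Sigma(v-\mu)$, where $M_\sigma=\phi_\sigma(0)$ in the Gaussian case and $M_\sigma=1$ in the binary case. Therefore

$$L_n(\omega)\le\log M_\sigma-\tfrac12\log\det\Sigma-\tfrac12(\bar V-\mu)^T\Sigma^{-1}(\bar V-\mu).$$

On $\Omega_\delta$ we have $M_\sigma\le M_\delta$ and $\det\Sigma\ge\delta^2\|\Sigma\|\ge\delta^4$. Also, $\bar V$ converges almost surely. So there is a compact set $K$ such that eventually $L_n\le L^*-1$ on $\Omega_\delta\setminus K$.

By Lemma A.1(i), $A\cap K$ is covered by finitely many neighborhoods on each of which $E\sup\log p_\omega<L^*$. The strong law then gives $c>0$ such that eventually $\sup_AL_n\le L^*-2c$. Lemma A.1(i) also gives a nonempty open set $N$ such that eventually $\inf_NL_n\ge L^*-c$. Thus $\Pi_n(A\mid\text{data})\le e^{-nc}/\Pi_n(N)$, and Lemma A.1(ii) completes the proof. ∎

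### A.3 Proof of Theorem 1

We prove the following population statement.

**Theorem A.1.** Let Assumptions 1 and 3 hold, with $\theta_0\in\Theta$. For a Gaussian response, $L$ does not attain its supremum on $\Omega$. For a binary response, every maximizer has $Q=Q_g$ with $g=1\{H>0\}$, where $H$ is an entire function, real on $\mathbb R$ and not identically 0.

Theorem 1 then follows from Lemma A.2. Take $A=\Omega_\delta$ in the Gaussian case, and $A=\Omega_\delta\cap\{\int z(1-z)\,dQ\ge\delta^2\}$ in the binary case.

*Proof.* In the working model, $\xi$ given $V$ is $\mathrm N(T,\tau^2)$, where

$$\tau^2=(1+b^TD^{-1}b)^{-1},\qquad T=\tau^2b^TD^{-1}(V-\mu).$$

Hence

$$L(\omega)=E\log\varphi_\Sigma(V-\mu)+E\log q(Y\mid T), \tag{A.1}$$

where

$$q(y\mid t)=\iint f_\sigma(y\mid z)\,\phi_\tau(x-t)\,Q(dz\mid x)\,dx .$$

Under the true distribution, $T$ is a constant plus $c_1X$ plus independent normal noise. Call $\theta$ *informative* if $c_1\ne0$. In that case $T$ is a nonconstant affine function of $X+sZ$ for some $s>0$. The value $\theta_0$ is informative, since for it $c_1=\tau^2\sigma_x(\sigma_u^{-2}+\alpha_1^2\sigma_\nu^{-2})$.

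If $q(\cdot\mid t)$ were the true conditional density of $Y$ given $T=t$, then $E\{\psi(Y)\mid T=t\}$ would be a normal average for every bounded $\psi$. Normal averages are preserved by affine changes of the argument. So Assumption 3 gives:

$$\text{if }\theta\text{ is informative, then }q\text{ is not the true conditional density of }Y\text{ given }T. \tag{A.2}$$

Let $\omega$ be a maximizer. In Steps 1–3 we suppose that $\theta$ is informative, and we let $p(t,y)$ denote the true density of $(T,Y)$.

*Step 1: the optimality condition.* Let $\tilde Q\in\mathcal Q$ give rise to $\tilde q$. For $0<\eta\le1/2$, comparing $Q$ with $(1-\eta)Q+\eta\tilde Q$ gives

$$\eta^{-1}E\log\{1+\eta(\tilde q/q-1)\}\le0 .$$

As $\eta\downarrow0$, the integrand is bounded below and increases to $\tilde q/q-1$. Hence $E(\tilde q/q)\le1$. Define

$$G(x,z)=E\left\{\frac{f_\sigma(Y\mid z)\,\phi_\tau(x-T)}{q(Y\mid T)}\right\},\qquad \bar G(x)=\int G(x,z)\,Q(dz\mid x).$$

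Then $E(\tilde q/q)=\iint G(x,z)\,\tilde Q(dz\mid x)\,dx$ and $\int\bar G\,dx=1$. Choose $\tilde Q(\cdot\mid x)$ to be the point mass at $z$ for $x$ in an arbitrary Borel set, and to be $Q(\cdot\mid x)$ elsewhere. We obtain

$$\text{for each }z,\qquad G(x,z)\le\bar G(x)<\infty\quad\text{for almost every }x. \tag{A.3}$$

*Step 2: binary response.* Put $h_y(t)=p(t,y)/q(y\mid t)$ for $y=0,1$. Then $G(\cdot,y)=\phi_\tau*h_y$, so $\int h_y\le1$ by (A.3). Therefore $H=\phi_\tau*(h_1-h_0)$ is entire, with

$$|H(u+iv)|\le Ce^{v^2/(2\tau^2)}. \tag{A.4}$$

If $H\equiv0$, then Fourier transformation gives $h_1=h_0$. This says that $q(y\mid t)$ is proportional to $p(t,y)$ as a function of $y$, contrary to (A.2). So $H$ has only isolated zeros.

Now $G(x,z)=G(x,0)+zH(x)$, and by (A.3) the average of this function under $Q(\cdot\mid x)$ equals its maximum over $z\in[0,1]$. Hence $Q(\cdot\mid x)$ is the point mass at $1\{H(x)>0\}$ for almost every $x$.

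*Step 3: Gaussian response.* Replace $\sigma^2$ by $\sigma^2/2$, and add independent $\mathrm N(0,\sigma^2/2)$ noise to the coordinate $z$. This leaves $p_\omega$ unchanged, so the new point is also a maximizer. We apply Step 1 to it, keeping the same notation. The restriction of $Q(\cdot\mid x)$ to $\mathbb R$ now either vanishes or has an everywhere positive Lebesgue density.

We have $G>0$ on $\mathbb R^2$ and $G(x,\pm\infty)=0$. By (A.3) and Fubini's theorem, for almost every $x$,

$$0<\bar G(x)=\int_{\mathbb R}G(x,z)\,Q(dz\mid x)\le\bar G(x)\,Q(\mathbb R\mid x).$$

Therefore $Q(\mathbb R\mid x)=1$, and $G(x,z)=\bar G(x)$ for almost every $(x,z)\in\mathbb R^2$.

The function $G$ is the convolution of the positive continuous function $h(t,y)=p(t,y)/q(y\mid t)$ with the normal density $\phi_\tau(t)\phi_\sigma(y)$. We have just shown that, for each real $a$, the functions $h(t,y)$ and $h(t,y+a)$ have convolutions that are finite and equal almost everywhere.

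Up to a common nonvanishing factor, these convolutions are two-sided Laplace transforms of positive measures. Such a transform is finite and continuous everywhere if it is finite on a dense set, and it then determines the measure. Thus $h(t,y+a)=h(t,y)$, so $p(t,y)=h(t,0)\,q(y\mid t)$. Because $q(\cdot\mid t)$ integrates to 1, it is the true conditional density. This contradicts (A.2).

*Step 4: uninformative $\theta$.* In this case $T$ is independent of $Y$. The second term of (A.1) is then at most $E\log p_Y(Y)$, where $p_Y$ is the true marginal density of $Y$. The first term is at most its value at $\theta_0$, because $\theta_0$ reproduces the mean and covariance matrix of $V$.

Both bounds are attained at $(\theta_0,\sigma_0,Q_1)$, where $Q_1(\cdot\mid x)$ is, for every $x$, the distribution of $m_0(X)$ in the Gaussian case and the point mass at $E(Y)$ in the binary case. So this point is a maximizer with informative $\theta$. That contradicts Step 3 in the Gaussian case. In the binary case it contradicts Step 2, since $0<E(Y)<1$. ∎

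### A.4 Proof of Theorem 2

We use two classical facts (see Koosis 1988).

- If $f\not\equiv0$ is bounded and analytic in a half-plane and continuous up to its boundary, then $\log|f|$ is integrable on the boundary against the Cauchy density.
- (Phragmén–Lindelöf.) Let $w$ be subharmonic in a sector of opening less than $\pi/2$, with $w(t)\le C(1+|t|^2)$. If $w\le M$ on the edges, then $w\le M$ inside. The same holds in a half-plane if $w$ is bounded above.

The following lemma adapts the proof of Hardy's (1933) uncertainty principle.

**Lemma A.3.** Let $\rho$ be entire, with $|\rho(u+iv)|\le e^{Kv^2}$ for some $K>0$ and with $\int\log^+|\rho(iv)|\,(1+v^2)^{-1}dv<\infty$. Then $\rho$ is constant.

*Proof.* For $u\neq0$, let

$$J(u+iv)=\frac1\pi\int\frac{|u|\log^+|\rho(iy)|}{u^2+(v-y)^2}\,dy .$$

This function is nonnegative and harmonic off the imaginary axis, and it extends continuously to that axis with value $\log^+|\rho|$. By dominated convergence, $J(t)=o(|t|)$ along each nonvertical ray from the origin.

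For $\eta>0$, consider $\log|\rho|-J-\eta uv$ in the first quadrant. It is at most 0 on the imaginary axis. It is also at most 0 on the ray $v=\eta u/K$, where $Kv^2=\eta uv$. These two rays bound a sector of opening less than $\pi/2$, so the function is at most 0 between them. Letting $\eta\downarrow0$ gives $\log|\rho|\le J$ in the open first quadrant. The same argument applies in the other three.

It follows that $\log|\rho|-\eta v$ is bounded above on the rays $\arg t=0,\ \pi/3,\ 2\pi/3,\ \pi$, and hence in the three sectors between them. Since it is at most 0 on the real line, it is at most 0 in the upper half-plane. Letting $\eta\downarrow0$ gives $|\rho|\le1$ there, and likewise in the lower half-plane. Liouville's theorem finishes the proof. ∎

Now suppose that Assumption 3 fails at $s$. For bounded $\psi$, define

$$\Lambda_\psi(t)=E\big\{\psi(Y)\,e^{tX-X^2/(2s^2)}\big\},$$

and write $\Lambda$ for $\Lambda_\psi$ with $\psi\equiv1$. These functions are entire, and $|\Lambda_\psi(u+iv)|\le\|\psi\|_\infty\, e^{s^2u^2/2}$. Bayes's rule gives

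$$E\{\psi(Y)\mid X+sZ=s^2t\}=\Lambda_\psi(t)/\Lambda(t),\qquad t\in\mathbb R. \tag{A.5}$$

A normal average extends to an entire function bounded by $Ce^{Kv^2}$ at $u+iv$. Therefore, for every bounded $\psi$, there is an entire $\rho_\psi$ with such a bound for which

$$\Lambda_\psi=\rho_\psi\Lambda\quad\text{on }\mathbb C. \tag{A.6}$$

*Part (a).* Suppose that $X\ge a$; the other case is symmetric. Then $e^{-at}\Lambda(t)$ is bounded for $\mathrm{Re}\,t\le0$, so $\log|\Lambda(iv)|$ is integrable against the Cauchy density. By (A.6),

$$|\rho_\psi(iv)|\le\|\psi\|_\infty/|\Lambda(iv)| .$$

Lemma A.3, applied to a multiple of $\rho_\psi$, shows that $\rho_\psi$ is constant. By uniqueness of Laplace transforms, $E\{\psi(Y)\mid X\}$ is almost surely constant. But for $\psi=\Phi$ this conditional expectation is a strictly increasing function of $m_0(X)$, which has positive variance. This is a contradiction.

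*Part (b).* The function $\Lambda$ has order at most 2. If it had no zero, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most 2. The measure $e^{-x^2/(2s^2)}F(dx)$ would then be a multiple of a normal distribution or of a point mass, and $F$ would be normal or degenerate. Hence $\Lambda(t_0)=0$ for some complex $t_0$.

Put $\kappa(x)=e^{t_0x-x^2/(2s^2)}$, which is bounded, continuous, and never 0. Taking $\psi(y)=e^{iry}$ in (A.6) gives

$$e^{-\sigma_0^2r^2/2}\,E\{e^{irm_0(X)}\kappa(X)\}=0\qquad\text{for all real }r .$$

By uniqueness of Fourier transforms, $E[\kappa(X)1\{m_0(X)\in B\}]=0$ for every Borel set $B$. However, $E\{\kappa(X)\mid m_0(X)\in B_j\}\to\kappa(x_*)\ne0$, where $x_*$ is the location of the limiting point mass. This is a contradiction. ∎

### A.5 Proof of Theorem 3

For $\omega$ corresponding to a curve $m$, let $P_\omega$ and $R_\omega$ be the working distributions of $(Y,V)$ and of $(\xi,Y)$. Let $\omega_0$ correspond to $(\theta_0,\sigma_0,m_0)$, with components $b_0$ and $D_0$.

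*Step 1: if $P_{\omega_j}\to P_{\omega_0}$ weakly, then $\theta_j\to\theta_0$ and $R_{\omega_j}\to R_{\omega_0}$.* Since $V$ is normal under each $\omega_j$, the parameters $\mu_j$ and $\Sigma_j$ converge to their values under $\omega_0$. Any subsequence therefore has a further subsequence along which $b_j\to b$, $D_j\to D\ge0$, and $R_{\omega_j}\to R$. Denoting characteristic functions by hats, we have

$$e^{-w^TDw/2}\,\hat R(b^Tw,r)=e^{-w^TD_0w/2}\,\hat R_{\omega_0}(b_0^Tw,r),\qquad w\in\mathbb R^2,\ r\in\mathbb R. \tag{A.7}$$

Divide this identity by its version at $r=0$. We find that $\hat R_{\omega_0}(b_0^Tw,r)/\hat R_{\omega_0}(b_0^Tw,0)$ depends on $w$ only through $b^Tw$.

If $b_0$ were not a multiple of $b$, this ratio would not depend on $w$ at all, and $\xi$ and $Y$ would be independent under $\omega_0$. That is false, so $b_0$ is a multiple of $b$. The off-diagonal entry of $\Sigma$ gives $b_1b_2=b_{01}b_{02}\ne0$, and $b_1\ge0$. Hence $b=b_0$ and $D=D_0$, and (A.7) gives $R=R_{\omega_0}$.

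*Step 2: the posterior concentrates near $P_{\omega_0}$.* This is the testing argument of Schwartz (1965), with some slack. Consider a weak neighborhood

$$\mathcal U=\{P':|P'\psi_l-P_{\omega_0}\psi_l|<3\zeta,\ l=1,\dots,l_0\},$$

where the $\psi_l$ are continuous with values in $[0,1]$. Suppose that $\eta<\zeta^2$. The true distribution $P$, with density $p$, satisfies $\mathrm{KL}(P,P_{\omega_0})\le\mathrm{KL}(F,F_0)<\eta$. By Pinsker's inequality, $|P\psi_l-P_{\omega_0}\psi_l|\le\zeta$.

Let $E_n$ be the event that the sample mean of each $\psi_l$ is within $\zeta$ of $P\psi_l$. Almost surely, it occurs for all large $n$. If $P_\omega\notin\mathcal U$, then Hoeffding's inequality gives $P_\omega^n(E_n)\le e^{-2n\zeta^2}$. By Fubini's theorem, Markov's inequality, and the Borel–Cantelli lemma, eventually

$$\int_{P_\omega\notin\mathcal U}\ \prod_i\frac{p_\omega}{p}(Y_i,V_i)\,d\Pi_n\le e^{-n\zeta^2}.$$

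Lemma A.1, applied at the regular point $\omega_0$, shows that the same integral over all $\omega$ is at least $e^{-n\eta-o(n)}$. Hence $\Pi_n(P_\omega\in\mathcal U\mid\text{data})\to1$.

*Step 3: conclusion.* By Steps 1 and 2, if $\eta$ is small enough then the posterior concentrates on any prescribed neighborhood of $(\theta_0,R_{\omega_0})$. This proves (a). It also keeps $\sigma_u$ and $\sigma_\nu$ away from 0, so Theorem 1 gives $\sigma_\epsilon\to0$.

For (b) and (c), it suffices to consider sequences with $\theta_j\to\theta_0$, $R_{\omega_j}\to R_{\omega_0}$, $\sigma_{\epsilon,j}\to0$, and $F_j\to F_0$ in total variation. Under $\omega_j$, the mean of $\{Y-m_j(X)\}^2$ is $\sigma_{\epsilon,j}^2$. So the distribution of $(X,m_j(X))$ under $\omega_j$ converges to that of $(X,Y)$ under $\omega_0$.

The same convergence holds with $X\sim F_j$, because the total variation distance between the two distributions of $X$ tends to 0. Since $m_0$ is continuous, $m_j(X)-m_0(X)$ converges in distribution to $G_0$. This gives (b), and Fatou's lemma gives (c). ∎

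### A.6 Proof of Theorem 4

*Part (a).* Here $\Omega$ may be identified with the compact set $\mathcal Q$. By Lemma A.1(i), $L$ is upper semicontinuous, so it has a maximizer. Since $L$ is concave, the average of two maximizers is again a maximizer. By Theorem A.1 this average is carried by the graph of a function, so the two coincide.

Let $Q_{g_*}$ be the unique maximizer, with $g_*=1\{H>0\}$, and let $m_*$ be $g_*$ on the original scale. Its jumps are among the isolated zeros of $H$. The functional $\int|z-g_*(x)|\,dQ$ is continuous on $\mathcal Q$, because $g_*$ is continuous off a Lebesgue null set. By Lemma A.2, the posterior expectation of $\int|m-m_*|\,dF_0$ tends to 0. Jensen's inequality gives (a).

*Part (b).* Suppose that $g_*=0$ on a half-line $(a,\infty)$. Then $q(1\mid t)\to0$ as $t\to\infty$, whereas $\Pr(Y=1\mid T=t)\ge\inf m_0>0$. Hence $h_1-h_0>0$ on some half-line $(t_1,\infty)$. Up to a positive factor, $H(x)$ equals

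$$\int e^{xt/\tau^2}e^{-t^2/(2\tau^2)}(h_1-h_0)(t)\,dt .$$

For $x>0$, the range $t\le t_1$ contributes at least $-Ce^{xt_1/\tau^2}$, and the range $t>t_1$ contributes at least $ce^{x(t_1+1)/\tau^2}$. So $H(x)>0$ for large $x$, a contradiction. The value 1 and the left half-line are handled symmetrically.

*Part (c).* We return to the original scale, so that $T$ and $\tau^2$ are now the working mean and variance of $X$ given $V$. Write $q_m$ for the conditional density generated by $m$, and put $q_*=q_{m_*}$. By Steps 1 and 2 of Section A.3,

$$\Delta(m):=1-E(q_m/q_*)=\int|H|\,|m-m_*|\,dx .$$

We first derive a resolvability bound in the manner of Zhang (2006). Let $M_n=\int\prod_i(q_m/q_*)(Y_i\mid T_i)\,d\Pi_n$. Since $(1-\Delta)^ne^{n\Delta}\le1$, we have

$$E\Big\{M_n\int e^{n\Delta}\,d\Pi_n(\cdot\mid\text{data})\Big\}\le1 .$$

Two applications of Jensen's inequality give $nE\int\Delta\,d\Pi_n(\cdot\mid\text{data})\le-E\log M_n$. Restrict the integral defining $M_n$ to a set $B$ and apply Jensen's inequality once more. This yields

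$$E\int\Delta\,d\Pi_n(\cdot\mid\text{data})\le\sup_{m\in B}E\log\frac{q_*}{q_m}+\frac1n\log\frac1{\Pi_n(B)}. \tag{A.8}$$

We now construct $B$. Put $\ell=\log n$, and let $d\asymp\ell n^{-a}$ be the knot spacing. By (A.4) and Jensen's formula, $H$ has $O(\ell^2)$ zeros in $[-\ell,\ell]$. Let $\eta=C_1d\ell^2$, where $C_1$ is a large constant.

Form a linear combination $f$ of the B-splines of degree $p$ on these knots. Give a B-spline the coefficient $\Phi^{-1}(1-\eta)$ if $m_*=1$ at the center of its support, and the coefficient $\Phi^{-1}(\eta)$ otherwise. The B-splines are nonnegative, their sum is at most 1, and it equals 1 on $[-\ell+pd,\ell-pd]$. Therefore $\eta\le\Phi(f)\le1-\eta$ everywhere, and

$$\Phi(f)=\eta+(1-2\eta)m_*$$

on $[-\ell,\ell]$ outside a set of measure $O(d\ell^2)$.

In the truncated power basis, the polynomial coefficients of $f$ are 0, and the others are $O(d^{-p}\ell^{1/2})=O(n^p)$. Let $B$ consist of the curves whose coefficients are each within $n^{-3}$ of those of $f$. For large $n$, every $m\in B$ is within $\eta/2$ of $\Phi(f)$ on $[-\ell,\ell]$. The event $\sigma_\beta^2\in[n^{2p},2n^{2p}]$ has prior probability at least $n^{-C}$. Conditioning on it gives $\Pi_n(B)\ge\exp(-Ck_n\ell)$.

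Let $m\in B$ and $|t|\le\ell/2$. The exceptional set and the complement of $[-\ell,\ell]$ together have mass $O(d\ell^2)$ under $\phi_\tau(\cdot-t)$. This mass is at most $\eta/2$ if $C_1$ is large, and then

$$q_m(y\mid t)\ge(1-2\eta)\,q_*(y\mid t),\qquad y=0,1 .$$

For all $t$ we also have $q_m(y\mid t)\ge\eta e^{-C(1+t^2)}$. Because $T$ is a bounded variable plus a normal one, the event $|T|>\ell/2$ contributes at most $o(1/n)$ to $E\log(q_*/q_m)$. The right side of (A.8) is therefore at most a constant times

$$r_n=n^{-a}\log^3n+n^{a-1}\log n .$$

Finally, let $r\ge1$ bound the multiplicities of the zeros of $H$ in the closure of $I$. The set $\{x\in I:|H(x)|<\zeta\}$ has measure $O(\zeta^{1/r})$, so

$$\int_I|m-m_*|\,dx\le C\zeta^{1/r}+\Delta(m)/\zeta .$$

Take $\zeta=r_n^{r/(r+1)}$, and average over the posterior and the data. We obtain $E\int_I|\hat m_n-m_*|\,dx=O(r_n^{1/(r+1)})$. ∎
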